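\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Resilient Constrained Reinforcement Learning Converges\\ in the Last Iterate without Optimism or Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider resilient constrained reinforcement learning (RL), in which a policy and a relaxation of the constraints are learned together and the relaxation is charged a strongly convex cost. Ding, Huan, and Ribeiro proved an instance-dependent $O(1/t)$ bound on the squared distance from the last iterate to the solution set. Their result uses an optimistic algorithm, an initial distribution with full support, and a unique optimal state visitation distribution. We show that the relaxation cost alone stabilizes learning. With a constant stepsize and with neither assumption, plain simultaneous gradient descent-ascent has a last-iterate optimality gap of $O(1/t)$. The stepsize and the constant are independent of the state space, the transition kernel, and the initial distribution. If either one of the two assumptions holds, the convergence is linear. Three examples show that the rate $1/t$ and the dependence of the stepsize on the cost are tight for this method, and that the linear rate can fail when both assumptions are dropped.
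\end{abstract}

\section{INTRODUCTION}

In constrained reinforcement learning (RL), an agent maximizes its expected return while keeping several expected utilities above given thresholds \citep{altman}. Suitable thresholds are often unknown before training, and a guess may be infeasible. Resilient constrained RL \citep{dhr} lets the learner move the thresholds by a vector $\xi$ at a price $h(\xi)$, and optimizes the policy and $\xi$ jointly.

\citet{dhr} give two primal-dual methods for this problem. The plain method, ResPG-PD, has an $O(1/\sqrt T)$ guarantee that holds only on average over the iterates. To control the policy that is actually deployed, they turn to an optimistic method, ResOPG-PD. Their main result, Theorem~4, bounds its squared distance to the saddle points by $O(1/t)$ when $h$ is strongly convex and smooth, which yields an $\epsilon$-optimal policy after $O(1/\epsilon^2)$ iterations. The theorem assumes \emph{coverage}, meaning that every state has positive initial probability, and uniqueness of the optimal state visitation distribution. Its stepsize shrinks with the smallest initial probability, and its bound contains an unquantified constant of the instance.

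Optimism is the standard remedy for the oscillation of primal-dual iterates. We show that the resilient problem does not need it. Although the Lagrangian is strongly concave only in $\xi$, the resulting damping passes to the multiplier and from there to the policy.

\paragraph{Contribution.} We obtain three groups of results.
\begin{itemize}
\item For the plain method with a constant stepsize, we prove that the optimality gap and the squared errors of the relaxation and the multiplier are $O(1/t)$ at every iterate (Theorem~\ref{thm:main}). Neither coverage nor uniqueness is needed, and no constant depends on the state space or on a distribution mismatch coefficient. The iteration complexity drops from $O(1/\epsilon^2)$ to $O(1/\epsilon)$.
\item We prove that the same method converges linearly under either of the two earlier assumptions (Theorem~\ref{thm:linear}). As a complement, we improve the rate of ResOPG-PD itself from $O(1/t)$ to linear, without uniqueness (Theorem~\ref{thm:opt}).
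\item We show that the rate in Theorem~\ref{thm:main} and the dependence of its stepsize on $h$ are tight for this method, and that Theorem~\ref{thm:linear} fails without its hypothesis (Proposition~\ref{prop:sharp}).
\end{itemize}

\paragraph{Related Work.} The resilient formulation comes from control and supervised learning \citep{chamon,hounie}. For constrained Markov decision processes (MDPs) with fixed thresholds, last-iterate guarantees have been obtained by modifying the primal-dual dynamics. Optimism gives an instance-dependent linear rate under coverage \citep{dwzr}, and an augmented Lagrangian gives $O(\epsilon^{-6})$ policy steps under coverage \citep{lua}. Without coverage, \citet{lub} use regularization to obtain $\tilde O(\epsilon^{-3.5})$ steps with a warm-started single loop and $\tilde O(\epsilon^{-2})$ steps with an inner loop. Faster rates are known for methods that solve a regularized MDP at each outer step \citep{li,gladin}. Eliminating $\xi$ turns the resilient problem into RL with a smooth concave utility. In that setting, $O(1/t)$ last-iterate bounds are known with constants that depend on coverage \citep{zhang,lua}, and \citet{zhou} avoid this dependence by using an inner loop. To our knowledge, Theorem~\ref{thm:main} is the first coverage-free $O(1/t)$ last-iterate guarantee for a single-loop method for the resilient problem.

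Our work also relates to gradient descent-ascent with partial curvature. \citet{duhu} prove linear convergence when one player's entire objective is strongly concave and the coupling has full rank. \citet{wangchizat} show that partial curvature generically gives local convergence, and \citet{zym} add auxiliary variables to damp saddle flows in constrained RL. These results do not cover our dynamics, which are projected and nonconcave in the policy. We borrow three ideas. Adding cross terms to a Lyapunov function is the method of hypocoercivity \citep{villani}, used for primal-dual dynamics by \citet{quli} and \citet{anlu}. Bounding the error of a policy step by the policy improvement is standard \citep{agarwal,xiao}. Using past iterates as comparators is the last-iterate technique of \citet{shamirzhang}; see also \citet{zamani}.

\section{CONSTRAINED MDP}\label{sec:cmdp}

Let $S$ and $A$ be finite state and action spaces, $P$ a transition kernel, $\gamma\in[0,1)$ a discount factor, and $\rho$ an arbitrary initial distribution. The reward is $r:S\times A\to[0,1]$ and the utilities are $g=(g_1,\dots,g_m):S\times A\to[-1,1]^m$. The nominal thresholds are absorbed into $g$. Let $\Pi=\Delta(A)^S$ be the set of stationary policies, and write $\pi^s=\pi(\cdot\,|\,s)$ and $H=1/(1-\gamma)$. Norms are Euclidean unless marked, and vector inequalities are coordinatewise.

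For a function $f$ on $S\times A$, let $V_f^\pi(s)$ and $Q_f^\pi(s,a)$ be the expectations of $\sum_{k\ge0}\gamma^kf(s_k,a_k)$ under $\pi$, started from $s$ and from $(s,a)$. A function of the state evaluated at a distribution $\zeta$ denotes its mean under $\zeta$. We abbreviate
\[
V_\lambda^\pi=V^\pi_{r+\lambda^\top g},\qquad Q_\lambda^\pi=Q^\pi_{r+\lambda^\top g},\qquad v^\pi=V_g^\pi(\rho)\in\R^m .
\]
The nominal constraints are $v^\pi\ge0$, and they may be infeasible.

The state visitation distribution is $d_\zeta^\pi(s)=(1-\gamma)\sum_k\gamma^k\Pr(s_k=s\,|\,\pi,s_0\sim\zeta)$, so $d^\pi_\zeta\ge\zeta/H$. The performance difference lemma \citep{kl} reads
\begin{equation}\label{eq:pdl}
V_f^{\pi'}(\zeta)-V_f^\pi(\zeta)=H\,\E_{s\sim d_\zeta^{\pi'}}\ip{Q_f^\pi(s,\cdot)}{\pi'^s-\pi^s}.
\end{equation}
The occupancy measures $q^\pi(s,a)=d_\rho^\pi(s)\pi(a\,|\,s)$ form a polytope $\cQ$, and $V_f^\pi(\rho)=H\ip{q^\pi}{f}$ \citep{altman}.

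\section{RESILIENT CONSTRAINED RL}\label{sec:res}

Given a relaxation cost $h$, the resilient problem is
\begin{equation}\label{eq:problem}
V_h^\star=\max_{\pi\in\Pi,\ \xi\in\R^m}\ \big\{V_r^\pi(\rho)-h(\xi)\ :\ v^\pi\ge\xi\big\}.
\end{equation}
Its Lagrangian is $\cL(\pi,\xi;\lambda)=V_\lambda^\pi(\rho)-h(\xi)-\lambda^\top\xi$, and $\Pi^\star$ denotes its set of optimal policies.

\begin{assumption}[Relaxation Cost]\label{as:h}
The cost $h:\R^m\to\R$ is $\sigma$-strongly convex with $\sigma>0$, and $\nabla h$ is $L_h$-Lipschitz.
\end{assumption}

\citet{dhr} restrict $\xi$ to the polytope $\Xi=\{\xi\in[-H,H]^m:\xi\le v^\pi\text{ for some }\pi\}$. To compare the two formulations, let
\[
\xi(\pi)=\argmin_{\xi\le v^\pi}h(\xi)
\]
be the cheapest specification that $\pi$ meets. If $\nabla h\le0$ on $\Xi$, as in their model, then $\xi(\pi)=v^\pi$. If $h(\xi)=\alpha\|\xi\|^2$, as in their experiments, then $\xi(\pi)=\min(v^\pi,0)$. In both cases $\xi(\pi)\in\Xi$, so the restriction does not change the solutions.

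Let $D_h(\xi,\xi')=h(\xi)-h(\xi')-\ip{\nabla h(\xi')}{\xi-\xi'}$. Lemma~\ref{lem:saddle} collects the duality facts that we need; its proof is in Appendix~\ref{app:res}.

\begin{lemma}[Saddle Point]\label{lem:saddle}
Let Assumption~\ref{as:h} hold. Problem~\eqref{eq:problem} has a solution, and all solutions share one relaxation $\xi^\star$. The vector $\lambda^\star=-\nabla h(\xi^\star)$ is nonnegative, and $\ip{\lambda^\star}{v^{\pi^\star}-\xi^\star}=0$ for all $\pi^\star\in\Pi^\star$. Put $\bar V(s)=\max_\pi V^\pi_{\lambda^\star}(s)$ and $\Gamma^\pi=\bar V-V^\pi_{\lambda^\star}\ge0$. Then, for all $\pi$, $\xi$, and $\lambda$,
\begin{equation}\label{eq:identity}
V_h^\star-\cL(\pi,\xi;\lambda)=\Gamma^\pi(\rho)+D_h(\xi,\xi^\star)-\ip{\lambda-\lambda^\star}{v^\pi-\xi}.
\end{equation}
\end{lemma}

The vector $\xi^\star$ is the resilient equilibrium of \citet{dhr}. We measure a policy by the suboptimality of the feasible pair $(\pi,\xi(\pi))$,
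\begin{equation}\label{eq:gap}
\Gap(\pi):=V_h^\star-\big(V_r^\pi(\rho)-h(\xi(\pi))\big)\ \ge\ \Gamma^\pi(\rho)+\tfrac\sigma2\|\xi(\pi)-\xi^\star\|^2,
\end{equation}
where the inequality follows from \eqref{eq:identity} with $\lambda=0$.

\section{RESILIENT CONSTRAINED POLICY LEARNING}\label{sec:learn}

Section~\ref{sec:plain} contains our main results, which concern the plain method. Section~\ref{sec:opt} returns to the optimistic method.

\subsection{Convergence of the Plain Method}\label{sec:plain}

Starting from any $\pi_0\in\Pi$, $\xi_0\in\R^m$, and $\lambda_0\ge0$, we update the three variables simultaneously with one stepsize $\eta$:
\begin{equation}\label{eq:alg}
\begin{aligned}
\pi_{t+1}^s&=\mathcal P_{\Delta(A)}\big(\pi_t^s+\eta\,Q_{\lambda_t}^{\pi_t}(s,\cdot)\big)\quad\text{for all }s\in S,\\
\xi_{t+1}&=\xi_t-\eta\,(\nabla h(\xi_t)+\lambda_t),\\
\lambda_{t+1}&=\big[\lambda_t-\eta\,(v^{\pi_t}-\xi_t)\big]_+ .
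\end{aligned}
\end{equation}
Here $\mathcal P$ is the Euclidean projection. This is ResPG-PD \citep[Algorithm~1]{dhr} with two safeguards removed: $\xi$ is not projected onto $\Xi$, and $\lambda$ is not clipped from above. The method therefore needs no knowledge of the feasible specifications and no bound on $\lambda^\star$. As in that paper, value functions are evaluated exactly. Define
\[
K=m|A|H^3,\qquad \chi=L_h+\frac1\sigma,\qquad \eta_0=\frac1{2000\,HK^2\chi},
\]
\[
\cE_t=\Gap(\pi_t)+\|\xi_t-\xi^\star\|^2+\|\lambda_t-\lambda^\star\|^2 .
\]
Throughout, $C$ denotes a positive quantity, possibly different at each occurrence, that is bounded by a fixed polynomial in $H$, $m$, $|A|$, $\chi$, $\|\nabla h(0)\|$, $\|\xi_0\|$, and $\|\lambda_0\|$. It does not depend on $S$, $P$, $\rho$, $r$, $g$, $\eta$, or $t$.

\begin{theorem}[Coverage-Free Last-Iterate Convergence]\label{thm:main}
Let Assumption~\ref{as:h} hold and $0<\eta\le\eta_0$. Then the iterates of \eqref{eq:alg} satisfy
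\[
\cE_t\le\frac{C}{1+\eta t}\quad\text{for every }t\ge0,\qquad\text{and}\qquad\sum_{t=0}^\infty\cE_t\le\frac C\eta .
\]
\end{theorem}

Theorem~\ref{thm:main} bounds every iterate, with one stepsize and one constant for MDPs with any number of states; see Appendices~\ref{app:basic} and~\ref{app:main} for the proof. The key step is a regret inequality against an arbitrary pair $(\pi',\xi')$. In it, the curvature of $h$ absorbs all discretization errors up to endpoint terms (Lemma~\ref{lem:regret}). We apply this inequality with every past iterate as the comparator. The consequences for optimality and feasibility are as follows; see Appendix~\ref{app:cor} for the proof.

\begin{cor}[Iteration Complexity and Regret]\label{cor}
In the setting of Theorem~\ref{thm:main}, the pair $(\pi_t,\xi(\pi_t))$ is feasible and $\epsilon$-optimal for Problem~\eqref{eq:problem} for every $t\ge C/(\eta\epsilon)$. Also $\|[\xi_t-v^{\pi_t}]_+\|^2\le C/(1+\eta t)$, and for every $T\ge1$,
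\[
\frac1T\sum_{t<T}\big(V_h^\star-V_r^{\pi_t}(\rho)+h(\xi_t)\big)\le\frac C{\eta T},\qquad
\Big\|\Big[\frac1T\sum_{t<T}(\xi_t-v^{\pi_t})\Big]_+\Big\|_1\le\frac C{\eta T}.
\]
\end{cor}

Computing $\xi(\pi_t)$ takes only the vector $v^{\pi_t}$, which the method already evaluates. For strongly convex costs, the last two bounds improve the rate $1/\sqrt T$ of \citet[Theorem~3]{dhr} to $1/T$.

We next bound the distance to the optimal policies. No bound on this distance can decay uniformly over instances (see Appendix~\ref{app:examples}(i)), so the constant now depends on the MDP.

\begin{assumption}[Common Support]\label{as:support}
The support of $d_\rho^{\pi^\star}$ is the same for all $\pi^\star\in\Pi^\star$.
\end{assumption}

Assumption~\ref{as:support} holds if $\rho_{\min}:=\min_s\rho(s)>0$. It also holds if the optimal state visitation distribution is unique. \citet[Theorem~4]{dhr} assume both.

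\begin{theorem}[Linear Last-Iterate Convergence]\label{thm:linear}
Let Assumptions~\ref{as:h} and~\ref{as:support} hold. There is a constant $C'$, depending only on the instance and the initial point, such that for all $0<\eta\le\eta_0$ and $t\ge0$ the iterates of \eqref{eq:alg} satisfy
\[
\cE_t+\min_{\pi^\star\in\Pi^\star}\frac H2\sum_sd_\rho^{\pi^\star}(s)\,\|\pi_t^s-\pi^{\star s}\|^2\ \le\ \frac{C'}\eta\,e^{-\eta t/C'} .
\]
\end{theorem}

The left side contains the three squared distances that \citet[Theorem~4]{dhr} bound by $O(1/t)$. Theorem~\ref{thm:linear} thus gives a geometric rate for a simpler method under a weaker hypothesis on the MDP; see Appendix~\ref{app:linear} for the proof.

\subsection{Convergence of the Optimistic Method}\label{sec:opt}

Let $\Lambda\subset\R^m_+$ be a compact box and $\cZ=\Pi\times\Xi\times\Lambda$. For $\bz=(\pi,\xi,\lambda)$, put $F(\bz)=(-Q_\lambda^\pi,\ \nabla h(\xi)+\lambda,\ v^\pi-\xi)$, and let $L_F$ be a Lipschitz constant of $F$ on $\cZ$. With all of its projections kept, ResOPG-PD \citep[Algorithm~2]{dhr} is
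\begin{equation}\label{eq:opt}
\bz_t=\mathcal P_\cZ\big(\hat\bz_t-\eta F(\bz_{t-1})\big),\qquad \hat\bz_{t+1}=\mathcal P_\cZ\big(\hat\bz_t-\eta F(\bz_t)\big).
\end{equation}
Let $\cZ^\star$ be the set of saddle points of $\cL$ on $\cZ$.

\begin{theorem}[Linear Convergence of ResOPG-PD]\label{thm:opt}
Let Assumption~\ref{as:h} hold, $\rho_{\min}>0$, and $0<\eta\le\sqrt{\rho_{\min}/H}/(4L_F)$. Then $\dist(\hat\bz_t,\cZ^\star)^2=O(\varrho^t)$ for some $\varrho\in(0,1)$ that depends on the instance and on $\eta$.
\end{theorem}

Hence the earlier rate is not tight even for the algorithm it was proved for. The proof, in Appendix~\ref{app:opt}, follows the error-bound approach of \citet{tseng}, \citet{wei}, and \citet{dwzr}. The results of Section~\ref{sec:plain} do not use it.

\section{EXAMPLES}\label{sec:examples}

Three small MDPs mark the limits of Section~\ref{sec:plain}; see Appendix~\ref{app:examples} for the constructions.

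\begin{prop}[Tightness]\label{prop:sharp}
The following hold for \eqref{eq:alg} with $m=1$ and $|A|=2$.
\begin{enumerate}
\item[(i)] For every $\eta>0$ and every integer $T\ge1/(2\eta)$, there is a one-state instance with $\gamma=0$, $h(\xi)=\xi^2/2$, and $\xi_0=\lambda_0=0$ in which $\Gap(\pi_T)=1/(8\eta T)$.
\item[(ii)] For every $\sigma>0$, there is a one-state instance with $\gamma=0$ and $h(\xi)=\sigma\xi^2/2$ whose unique saddle point is an unstable fixed point whenever $\eta\ge4/\chi$, where $\chi=\sigma+1/\sigma$.
\item[(iii)] There is a three-state instance satisfying Assumption~\ref{as:h} such that, for every $\eta\in(0,1]$, some initial point gives $\Gap(\pi_t)=\Theta(t^{-3})$.
\end{enumerate}
\end{prop}

By (i), the uniform rate $1/(\eta t)$ cannot be improved for this method. By (ii), the factor $1/\chi$ in $\eta_0$ is necessary. This agrees with the experiments of \citet{dhr}, in which the plain method oscillates when the cost is made flatter at a fixed stepsize. By (iii), Assumption~\ref{as:support} cannot be deleted from Theorem~\ref{thm:linear}.

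\section{CONCLUDING REMARKS}

We have shown that a strongly convex relaxation cost makes plain primal-dual policy learning converge in the last iterate. The rate is $O(1/t)$ uniformly over state spaces and initial distributions, and it is linear when all optimal policies visit the same states. We have not optimized the dependence on $H$, $m$, and $|A|$. Finding the correct dependence, and extending the analysis to sampled values and to function approximation, remain open.

\appendix
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{Proofs in Section~\ref{sec:res}}\label{app:res}

\begin{proof}[Proof of Lemma~\ref{lem:saddle}]
In the variables $(q,\xi)\in\cQ\times\R^m$, Problem~\eqref{eq:problem} maximizes a differentiable concave function over a nonempty polyhedron. The objective tends to $-\infty$ as $\|\xi\|\to\infty$, so a solution exists. Strong convexity makes $\xi^\star$ unique. Since the constraints are linear, there is a multiplier $\lambda^\star\ge0$ such that every solution maximizes $\cL(\cdot,\cdot;\lambda^\star)$ and satisfies complementary slackness. Maximality in $\xi$ gives $\lambda^\star=-\nabla h(\xi^\star)$. Maximality in $\pi$ gives $V_h^\star=\bar V(\rho)-h(\xi^\star)-\ip{\lambda^\star}{\xi^\star}$. Subtracting $\cL(\pi,\xi;\lambda)$ yields \eqref{eq:identity}.
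\end{proof}

The pair $(\pi^\star,v^{\pi^\star})$ is feasible, so $h(\xi^\star)\le h(v^{\pi^\star})$. Expanding both sides around $0$ gives
\[
\tfrac\sigma2\|\xi^\star\|^2-\|\nabla h(0)\|\,\|\xi^\star\|\le\sqrt mH\|\nabla h(0)\|+\tfrac12L_hmH^2 .
\]
Hence $\|\xi^\star\|\le C$ and $\|\lambda^\star\|\le C$.

\section{Proofs in Section~\ref{sec:learn}}

\subsection{Basic Estimates}\label{app:basic}

Let $0<\eta\le\eta_0$. Since $L_h\ge\sigma$, we have $\chi\ge2$ and $\eta HK^2\le1/4000$. Also $\sqrt mH\le\sqrt K$.

Write $v_t=v^{\pi_t}$, $\Gamma_t=\Gamma^{\pi_t}$, $Q_t=Q_{\lambda_t}^{\pi_t}$, and $w_t=(\pi_t,\xi_t)$. Define
\[
z_t=v_t-\xi_t,\qquad u_t=\nabla h(\xi_t)+\lambda_t,\qquad p_t=\frac{\lambda_t-\lambda_{t+1}}\eta=\min\Big(z_t,\frac{\lambda_t}\eta\Big),\qquad \nu_t=z_t-p_t .
\]
Then $\nu_t\ge0$ and $\ip{\lambda_{t+1}}{\nu_t}=0$. Therefore
\begin{equation}\label{eq:dual}
\ip{\lambda_t}{\nu_t}=\eta\ip{p_t}{\nu_t}\ge0,\qquad J_t:=\ip{p_t}{z_t}=\|p_t\|^2+\ip{p_t}{\nu_t}\ge\|p_t\|^2 .
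\end{equation}
For the policy, put
\[
\iota_t(s)=\ip{Q_t(s,\cdot)}{\pi^s_{t+1}-\pi_t^s},\qquad I_t=V_{\lambda_t}^{\pi_{t+1}}-V_{\lambda_t}^{\pi_t},\qquad W_t(\pi')=\frac H2\,\E_{s\sim d_\rho^{\pi'}}\|\pi_t^s-\pi'^s\|^2 .
\]

\begin{lemma}[Policy Step]\label{lem:policy}
We have $I_t(s)\ge\iota_t(s)\ge0$ for all $s$. For all $\pi'\in\Pi$, all state distributions $\zeta$, and all $e,\lambda'\in\R^m$,
\begin{align}
\|v_t-v^{\pi'}\|^2&\le2KW_t(\pi'),\label{eq:lip}\\
\ip e{V_g^{\pi_{t+1}}(\zeta)-V_g^{\pi_t}(\zeta)}&\le\tfrac12I_t(\zeta)+\tfrac12K\eta\|e\|^2,\label{eq:move}\\
I_t(\zeta)&\le2\big(V_{\lambda'}^{\pi_{t+1}}(\zeta)-V_{\lambda'}^{\pi_t}(\zeta)\big)+K\eta\|\lambda_t-\lambda'\|^2,\label{eq:improve}\\
W_{t+1}(\pi')-W_t(\pi')&\le\eta\big(V_{\lambda_t}^{\pi_t}(\rho)-V_{\lambda_t}^{\pi'}(\rho)\big)+\eta HI_t(d_\rho^{\pi'}).\label{eq:fejer}
\end{align}
\end{lemma}

\begin{proof}
The optimality condition of the projection is
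\begin{equation}\label{eq:proj}
\ip{\eta Q_t(s,\cdot)-(\pi_{t+1}^s-\pi_t^s)}{\pi'^s-\pi_{t+1}^s}\le0 .
\end{equation}
Taking $\pi'=\pi_t$ gives $\eta\iota_t(s)\ge\|\pi_{t+1}^s-\pi_t^s\|^2$. By \eqref{eq:pdl}, $I_t(\zeta)=H\iota_t(d_\zeta^{\pi_{t+1}})\ge\iota_t(\zeta)$.

Since $\|Q_{g_i}^\pi(s,\cdot)\|\le\sqrt{|A|}H$, \eqref{eq:pdl} and Jensen's inequality give
\[
\|V_g^{\pi'}(\zeta)-V_g^{\pi_t}(\zeta)\|^2\le KH\,\E_{s\sim d_\zeta^{\pi'}}\|\pi'^s-\pi_t^s\|^2 .
\]
This proves \eqref{eq:lip}. For $\pi'=\pi_{t+1}$ the right side is at most $K\eta I_t(\zeta)$, and Young's inequality gives \eqref{eq:move}. For $e=\lambda_t-\lambda'$, the left side of \eqref{eq:move} equals $I_t(\zeta)-(V_{\lambda'}^{\pi_{t+1}}(\zeta)-V_{\lambda'}^{\pi_t}(\zeta))$, which gives \eqref{eq:improve}. Finally, \eqref{eq:proj} implies
\[
\tfrac12\|\pi_{t+1}^s-\pi'^s\|^2-\tfrac12\|\pi_t^s-\pi'^s\|^2\le-\eta\ip{Q_t(s,\cdot)}{\pi'^s-\pi_t^s}+\eta\iota_t(s).
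\]
Multiply by $Hd_\rho^{\pi'}(s)$, sum over $s$, and use \eqref{eq:pdl} to obtain \eqref{eq:fejer}.
\end{proof}

Now fix any \emph{anchor} $\xi'\in\R^m$ and let $\lambda'=-\nabla h(\xi')$, which need not be nonnegative. Define
\[
x_t'=\xi_t-\xi',\qquad y_t'=\nabla h(\xi_t)-\nabla h(\xi'),\qquad \mu_t'=\lambda_t-\lambda',
\]
so that $u_t=y_t'+\mu_t'$, and
\begin{align*}
N_t'&=\|x_t'\|^2+\|y_t'\|^2+K\|\mu_t'\|^2+J_t+I_t(\rho)/\eta,\\
B_t'&=10K\ip{\mu_t'}{x_t'}+\ip{\mu_t'}{z_t}+2\big(\bar V(\rho)-V_{\lambda'}^{\pi_t}(\rho)\big).
\end{align*}
The next lemma bounds all of $N'_t$ by the error in the relaxation alone, up to a telescoping term.

\begin{lemma}[Transfer of Damping]\label{lem:transfer}
For every anchor and every $t$,
\[
\tfrac\eta2N_t'\le B_t'-B_{t+1}'+202K^2\chi\eta\,\min\{D_h(\xi_t,\xi'),D_h(\xi',\xi_t)\}.
\]
\end{lemma}

\begin{proof}
We have $\mu'_{t+1}=\mu'_t-\eta p_t$ and $x'_{t+1}=x'_t-\eta u_t$. Use $2\ip{\mu'_t}{u_t}=\|\mu'_t\|^2+\|u_t\|^2-\|y'_t\|^2$ and $\eta^2\ip{p_t}{u_t}\le\frac\eta2\|u_t\|^2+\frac{\eta^3}2J_t$ to get
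\[
\ip{\mu'_{t+1}}{x'_{t+1}}-\ip{\mu'_t}{x'_t}\le-\tfrac\eta2\|\mu'_t\|^2+\tfrac\eta2\|y'_t\|^2+\eta\|p_t\|\|x'_t\|+\tfrac{\eta^3}2J_t .
\]
Next, by \eqref{eq:move} and $\|\mu'_{t+1}\|^2\le2\|\mu'_t\|^2+2\eta^2J_t$,
\begin{align*}
\ip{\mu'_{t+1}}{z_{t+1}}-\ip{\mu'_t}{z_t}&=-\eta J_t+\ip{\mu'_{t+1}}{v_{t+1}-v_t+\eta u_t}\\
&\le-\eta J_t+\tfrac12I_t(\rho)+K\eta\|\mu'_{t+1}\|^2+\tfrac\eta2\|u_t\|^2\\
&\le-(\eta-2K\eta^3)J_t+\tfrac12I_t(\rho)+3K\eta\|\mu'_t\|^2+\eta\|y'_t\|^2 .
\end{align*}
By \eqref{eq:improve}, the increment of the last term of $B'_t$ is at most $-I_t(\rho)+K\eta\|\mu'_t\|^2$. Add the three bounds with weights $10K$, $1$, and $1$. Since $10K\|p_t\|\|x'_t\|\le\frac14J_t+100K^2\|x'_t\|^2$ and $7K\eta^2\le\frac14$,
\begin{align*}
B'_{t+1}-B'_t&\le-K\eta\|\mu'_t\|^2-\tfrac\eta2J_t-\tfrac12I_t(\rho)+100K^2\eta\|x'_t\|^2+6K\eta\|y'_t\|^2\\
&\le-\tfrac\eta2N'_t+101K^2\eta\big(\|x'_t\|^2+\|y'_t\|^2\big).
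\end{align*}
By Lemma~\ref{lem:bregman}, $\|x'_t\|^2+\|y'_t\|^2$ is at most $2\chi$ times either Bregman divergence.
\end{proof}

From now on, the unprimed symbols $x_t,y_t,\mu_t,N_t,B_t$ refer to the anchor $\xi^\star$, for which $\lambda'=\lambda^\star$. For a comparator $w'=(\pi',\xi')$, put
\begin{gather*}
G_t=\Gamma_t(\rho)+D_h(\xi_t,\xi^\star)+\ip{\lambda^\star}{\nu_t},\qquad U_t=G_t+N_t,\\
E_t(w')=W_t(\pi')+\tfrac12\|\xi_t-\xi'\|^2+\tfrac12\|\mu_t\|^2 .
\end{gather*}
Every summand of $G_t$ and of $N_t$ is nonnegative. Lemma~\ref{lem:transfer} gives
\begin{equation}\label{eq:transfer}
\tfrac\eta2U_t\le B_t-B_{t+1}+C\eta G_t .
\end{equation}

\begin{lemma}[Regret against Any Comparator]\label{lem:regret}
Let $w'=(\pi',\xi')\in\Pi\times\R^m$, $d'=d_\rho^{\pi'}$, and $0\le j\le T$. With the anchor $\xi'$,
\begin{align*}
E_T(w')+\eta\sum_{t=j}^{T-1}G_t\ \le\ &E_j(w')+\eta\sum_{t=j}^{T-1}\big(V_h^\star-\cL(w';\lambda_t)\big)\\
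&+4H\eta\,(B_j'-B_T')+2H\eta\big(V_{\lambda'}^{\pi_T}(d')-V_{\lambda'}^{\pi_j}(d')\big).
\end{align*}
\end{lemma}

\begin{proof}
Expanding the squares gives
\begin{align*}
\tfrac12\|x'_{t+1}\|^2-\tfrac12\|x'_t\|^2&=\eta\big(h(\xi')-h(\xi_t)+\ip{\lambda_t}{\xi'-\xi_t}-D_h(\xi',\xi_t)\big)+\tfrac{\eta^2}2\|u_t\|^2,\\
\tfrac12\|\mu_{t+1}\|^2-\tfrac12\|\mu_t\|^2&=-\eta\ip{\mu_t}{p_t}+\tfrac{\eta^2}2\|p_t\|^2 .
\end{align*}
By \eqref{eq:identity} and \eqref{eq:dual}, $\cL(w_t;\lambda_t)-\ip{\mu_t}{p_t}=V_h^\star-G_t+\eta\ip{p_t}{\nu_t}$. Adding \eqref{eq:fejer} to the two identities therefore yields
\[
E_{t+1}(w')-E_t(w')\le\eta\big(V_h^\star-\cL(w';\lambda_t)-G_t-D_h(\xi',\xi_t)\big)+\eta HI_t(d')+\tfrac{\eta^2}2\|u_t\|^2+\eta^2J_t .
\]
By \eqref{eq:improve} and $u_t=y'_t+\mu'_t$, the last three terms sum to at most
\[
2H\eta\big(V_{\lambda'}^{\pi_{t+1}}(d')-V_{\lambda'}^{\pi_t}(d')\big)+2H\eta^2N'_t .
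\]
Since $808HK^2\chi\eta\le1$, Lemma~\ref{lem:transfer} gives $2H\eta^2N_t'\le4H\eta(B_t'-B_{t+1}')+\eta D_h(\xi',\xi_t)$. The Bregman terms cancel, and we sum over $t$.
\end{proof}

Given $\pi^\star\in\Pi^\star$, we treat $\star$ as an extra time index, with $w_\star=(\pi^\star,\xi^\star)$, $v_\star=v^{\pi^\star}$, $\xi_\star=\xi^\star$, $\nu_\star=v_\star-\xi^\star$, $x_\star=p_\star=0$, and $U_\star=0$. For every index $j$, including $\star$, we then have $v_j-\xi_j=p_j+\nu_j$, $\nu_j\ge0$, and $\ip{\lambda^\star}{\nu_j}\le U_j$.

\begin{lemma}[Endpoint Terms]\label{lem:end}
For all $T\ge0$ and $j\in\{\star,0,1,\dots\}$,
\begin{equation}\label{eq:end}
B_T\ge2\Gamma_T(\rho)-11KE_T(w_j)-CU_j,\qquad \cE_T\le\Gamma_T(\rho)+C\big(E_T(w_j)+U_j\big).
\end{equation}
Moreover, $B_T\le CU_T$ and $\cE_T\le CU_T$.
\end{lemma}

\begin{proof}
Write $E=E_T(w_j)$. We have
\[
B_T-2\Gamma_T(\rho)=\ip{\mu_T}{10Kx_j+p_j}+\ip{\mu_T}{\nu_j}+\ip{\mu_T}{(10K-1)(\xi_T-\xi_j)+v_T-v_j}.
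\]
The first term is at least $-E-CU_j$. The second is at least $-\ip{\lambda^\star}{\nu_j}\ge-U_j$. By \eqref{eq:lip}, the third is at least $-(10K-1+\sqrt K)E$. This proves the first inequality.

The relaxation $v_T-\nu_j$ is feasible for $\pi_T$, so \eqref{eq:identity} with $\lambda=0$ gives
\[
\Gap(\pi_T)\le\Gamma_T(\rho)+\tfrac{L_h}2\|v_T-v_j+p_j+x_j\|^2+\ip{\lambda^\star}{\nu_j}.
\]
With \eqref{eq:lip} and $x_T=(\xi_T-\xi_j)+x_j$, this proves the second inequality. Its case $j=T$ gives $\cE_T\le CU_T$. Finally, \eqref{eq:dual} gives $\ip{\mu_T}{z_T}\le\|\mu_T\|\|p_T\|+\eta J_T$, so $B_T\le CU_T$.
\end{proof}

\begin{lemma}[Tail Sums]\label{lem:tail}
For $\pi^\star\in\Pi^\star$ and $j\ge0$, let $\Omega_j=E_j(w_\star)+\Gamma_j(d_\rho^{\pi^\star})+U_j$. Then $\Omega_0\le C$, and for all $T\ge j$,
\begin{equation}\label{eq:tail}
\tfrac12E_T(w_\star)+\eta\sum_{t=j}^{T-1}G_t\le C\Omega_j,\qquad \eta\sum_{t=j}^\infty U_t\le C\Omega_j .
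\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:regret} to $w_\star$. We have $V_h^\star-\cL(w_\star;\lambda_t)=-\ip{\lambda_t}{\nu_\star}\le0$, and the last term of that lemma is at most $\Gamma_j(d_\rho^{\pi^\star})$. Lemma~\ref{lem:end} gives $B_j-B_T\le CU_j+11KE_T(w_\star)$, and $44HK\eta\le\frac12$. This proves the first bound. Summing \eqref{eq:transfer} over $j\le t<T$ and using the first bound proves the second.

Since projections are nonexpansive, $\iota_0(s)\le\eta\|Q_0(s,\cdot)\|^2$, so $I_0(\rho)/\eta\le C$. Also $J_0\le\|z_0\|^2$ and $\|\nu_0\|\le\|z_0\|$. Together with $\|\xi^\star\|,\|\lambda^\star\|\le C$, these bounds give $\Omega_0\le C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Lemmas~\ref{lem:end} and~\ref{lem:tail} already give $\sum_t\cE_t\le C/\eta$. For the last iterate, we take a past iterate as the comparator in Lemma~\ref{lem:regret}. The last term of that lemma starts from $d'$ instead of $\rho$. To bound it without coverage, we first show that the policy uses only nearly optimal actions at every state.

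Let $\bar Q=\max_\pi Q^\pi_{\lambda^\star}$ and $c(s,a)=\bar V(s)-\bar Q(s,a)\in[0,C]$. Every state $s$ has an action $a_s$ with $c(s,a_s)=0$, and $\Gamma^\pi=V_c^\pi$. Put $\epsilon_t=\max_s\Gamma_t(s)$. Let $n$ be an integer and $M$ a number such that
\[
\tau:=\eta n\ge8|A|,\qquad M\ge\max\{1,\|c\|_\infty\},\qquad\text{and put}\qquad\theta_t=M\sqrt{\frac n{n+t}} .
\]
We choose $n$ and $M$ at the end. Until then, the constants $C$ do not depend on them. We will use the bounds
\begin{equation}\label{eq:theta}
n\ge8H|A|,\qquad \eta\theta_t\ge\frac{8|A|}{n+t},\qquad \frac{\theta_t}{\theta_{t+1}}\le1+\frac1{2(n+t)},\qquad \frac{\theta_{t+1}}{\theta_t}\ge1-\frac1{2(n+t)} .
\end{equation}

\begin{lemma}[Control at All States]\label{lem:uniform}
Suppose that $\|\mu_t\|\le\theta_t$ for all $t<T$. Then, for all $t\le T$:
\begin{enumerate}
\item[(a)] $\epsilon_t\le8H\sqrt K\theta_t$;
\item[(b)] $\pi_t(a\,|\,s)>0$ implies $c(s,a)\le b_t:=72|A|H\sqrt K\theta_t$.
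\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use induction, starting from $\epsilon_0\le H\|c\|_\infty$. Let $t<T$ and $\beta=\min\{1,\eta\sqrt K\theta_t\}$. We have
\[
\Gamma_{t+1}(s)-\Gamma_t(s)=-I_t(s)+\ip{\mu_t}{V_g^{\pi_{t+1}}(s)-V_g^{\pi_t}(s)}\le-\tfrac12I_t(s)+2\beta\sqrt K\theta_t .
\]
The inequality follows from \eqref{eq:move} if $\beta<1$, and from $\|V_g^\pi(s)\|\le\sqrt K$ if $\beta=1$.

The vector $\pi_{t+1}^s$ maximizes $\ip{Q_t(s,\cdot)}{\pi^s-\pi_t^s}-\|\pi^s-\pi_t^s\|^2/(2\eta)$ over $\pi^s\in\Delta(A)$. Compare it with the mixture that puts weight $1-\beta$ on $\pi_t^s$ and weight $\beta$ on $a_s$. This gives
\[
I_t(s)\ge\iota_t(s)\ge\beta\big(Q_t(s,a_s)-V_{\lambda_t}^{\pi_t}(s)\big)-\beta^2/\eta\ge\beta\big(\Gamma_t(s)-\gamma\epsilon_t-3\sqrt K\theta_t\big).
\]
The last step uses $Q_t(s,a_s)\ge\bar V(s)-\gamma\epsilon_t-\sqrt K\theta_t$ and $V^{\pi_t}_{\lambda_t}(s)\le\bar V(s)-\Gamma_t(s)+\sqrt K\theta_t$. Combining the two displays and maximizing over $s$,
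\[
\epsilon_{t+1}\le\Big(1-\frac\beta{2H}\Big)\epsilon_t+\frac72\beta\sqrt K\theta_t\le8H\sqrt K\theta_t\Big(1-\frac\beta{16H}\Big).
\]
By \eqref{eq:theta}, $\beta\ge8H/(n+t)$, so the right side is at most $8H\sqrt K\theta_{t+1}$.

(b) Put $\ell_t=9H\sqrt K\theta_t$, so that $b_t=8|A|\ell_t$. By (a), $\|Q_t-\bar Q\|_\infty\le\ell_t$ for $t<T$. We prove by induction the stronger claim
\begin{equation}\label{eq:barrier}
\pi_t(a\,|\,s)\le2|A|\,\big[1-c(s,a)/b_t\big]_+ .
\end{equation}
It holds at $t=0$ because $c\le b_0/2$. Assume it at some $t<T$ and fix $s$. The projection has the form $\pi_{t+1}(a\,|\,s)=[\pi_t(a\,|\,s)+\eta(Q_t(s,a)-\vartheta)]_+$ for a scalar $\vartheta$. Let $A'$ consist of $a_s$ and the support of $\pi_t^s$. Summing over $A'$ shows that $\vartheta$ is at least the mean of $Q_t(s,\cdot)$ over $A'$. Since $c(s,\cdot)\le b_t$ on $A'$ and $c(s,a_s)=0$,
\[
\vartheta\ge\bar V(s)-(1-1/|A|)\,b_t-\ell_t=\bar V(s)-b_t+7\ell_t .
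\]
If $c(s,a)\le b_{t+1}-4\ell_{t+1}$, then the right side of \eqref{eq:barrier} at time $t+1$ is at least $1$, and the claim holds. Otherwise, by \eqref{eq:theta},
\[
Q_t(s,a)-\vartheta\le b_t-c(s,a)-6\ell_t\le b_t-b_{t+1}-2\ell_t\le-\ell_t ,
\]
so $\pi_{t+1}(a\,|\,s)\le[\pi_t(a\,|\,s)-\eta\ell_t]_+$. If $c(s,a)\ge b_t$, this is $0$. If $c(s,a)<b_t$, the claim follows from
\[
2|A|\,c(s,a)\Big(\frac1{b_{t+1}}-\frac1{b_t}\Big)\le\frac{|A|}{n+t}\le\eta\ell_t .\qedhere
\]
\end{proof}

\begin{lemma}[Regret against a Past Iterate]\label{lem:past}
Suppose that $\|\mu_t\|\le\theta_t$ for all $t<T$. Then, for $1\le j<T$,
\[
\tfrac12E_T(w_j)+\eta\sum_{t=j}^{T-1}(G_t-G_j)\le\sum_{t=j}^{T-1}\ip{\mu_t}{\mu_{j+1}-\mu_j}+CU_j+\frac{\theta_j^2}{256}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:regret} with $w'=w_j$, so that $\lambda'=\lambda^\star-y_j$. Write $E=E_T(w_j)$. We bound the four terms on the right side of that lemma.

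The first is $E_j(w_j)=\frac12\|\mu_j\|^2\le U_j$. For the second, \eqref{eq:identity} and $\ip{\lambda_t}{\nu_j}\ge0$ give
\[
\eta\big(V_h^\star-\cL(w_j;\lambda_t)\big)\le\eta G_j-\eta\ip{\mu_t}{p_j}=\eta G_j+\ip{\mu_t}{\mu_{j+1}-\mu_j}.
\]

For the third, substitute $\mu_t'=\mu_t+y_j$, $x_t'=x_t-x_j$, and $V_{\lambda'}^{\pi_t}(\rho)=V_{\lambda^\star}^{\pi_t}(\rho)-\ip{y_j}{v_t}$ to get
\[
B_j'-B_T'=B_j-B_T+\ip{y_j}{(10K-1)(\xi_j-\xi_T)+3(v_j-v_T)}+10K\ip{\mu_T-\mu_j}{x_j}.
\]
By \eqref{eq:lip} and Young's inequality, the two inner products sum to at most $E+CU_j$. Lemma~\ref{lem:end} then gives $4H\eta(B_j'-B_T')\le48HK\eta E+CU_j\le\frac14E+CU_j$.

For the fourth, let $f(s)=\|\pi_T^s-\pi_j^s\|_1$. The quantity $\bar V(s)-Q_{\lambda^\star}^{\pi_T}(s,a)$ is nonnegative for all $a$. On the support of $\pi_j^s$, Lemma~\ref{lem:uniform} bounds it by $b_j+\epsilon_T\le80|A|H\sqrt K\theta_j$. The positive part of $\pi_j^s-\pi_T^s$ lies on that support and has mass $f(s)/2$. Hence
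\[
\ip{Q_{\lambda'}^{\pi_T}(s,\cdot)}{\pi_T^s-\pi_j^s}\le Rf(s),\qquad R:=\sqrt K\big(40|A|H\theta_j+\|y_j\|\big).
\]
Let $(s_k)$ be the state process of $\pi_j$ started from $\rho$. Since $d'=d_\rho^{\pi_j}$, we have $d_{d'}^{\pi_j}(s)=(1-\gamma)^2\sum_k(k+1)\gamma^k\Pr(s_k=s)$. Apply \eqref{eq:pdl} with $\pi'=\pi_j$ and $\pi=\pi_T$, and then the Cauchy--Schwarz inequality:
\begin{align*}
V_{\lambda'}^{\pi_T}(d')-V_{\lambda'}^{\pi_j}(d')&\le R(1-\gamma)\sum_k(k+1)\gamma^k\,\E f(s_k)\\
&\le R\Big((1-\gamma)\sum_k(k+1)^2\gamma^k\Big)^{1/2}\big(\E_{d'}f^2\big)^{1/2}\le R\sqrt{2H^2}\sqrt{2|A|E/H}.
\end{align*}
Since $H\sqrt{H|A|}\le\sqrt K$ and $\eta HK^2\le1/4000$, the fourth term is at most
\[
4\eta K\big(40|A|H\theta_j+\|y_j\|\big)\sqrt E\le\Big(\frac{\theta_j}{25}+\|y_j\|\Big)\sqrt E\le\frac E4+\frac{\theta_j^2}{256}+2U_j .
\]
Adding the four bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
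We prove $\|\mu_T\|\le\theta_T$ by induction on $T$, and bound $\cE_T$ along the way. Fix $T\ge1$ and assume that $\|\mu_t\|\le\theta_t$ for all $t<T$. For $t\le T-1$, let
\[
\omega_t=\frac n{n+T-1-t},\qquad \alpha_t=\omega_t-\omega_{t-1}=\frac{\omega_t}{n+T-t}.
\]
Then $\omega_0+\sum_{j=1}^{T-1}\alpha_j=1$ and $\alpha_{T-1}=1/(n+1)$. Moreover,
\begin{equation}\label{eq:weights}
\omega_t-(T-t)\alpha_t=n\alpha_t,\qquad \alpha_t-\alpha_{t-1}=\frac{2\alpha_t}{n+T-t+1},\qquad \sum_{j=1}^{T-1}\alpha_j\theta_j^2\le4\theta_T^2 .
\end{equation}
For the last bound, $\theta_j^2\le2\theta_T^2$ when $j\ge T/2$, while the indices $j<T/2$ have $\theta_j\le M$ and total weight at most $2n/(n+T)$. Define
\[
Z=\omega_0E_T(w_\star)+\sum_{j=1}^{T-1}\alpha_jE_T(w_j),\qquad X=\frac Z2+\tau\sum_{t=0}^{T-1}\alpha_tG_t,\qquad Y=\sum_{t=0}^{T-1}\alpha_tU_t .
\]

\emph{Step 1: averaging the comparators.} Multiply the first bound in \eqref{eq:tail}, with $j=0$, by $\omega_0$. Add Lemma~\ref{lem:past} with weight $\alpha_j$ for $1\le j<T$. By \eqref{eq:weights}, the coefficient of $\eta G_t$ is $n\alpha_t$ for $t\ge1$, and it is $\omega_0\ge n\alpha_0$ for $t=0$. Thus
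\[
X\le C(\omega_0+Y)+\frac{\theta_T^2}{64}+\sum_{t=1}^{T-1}\Big\langle\mu_t,\sum_{j=1}^t\alpha_j(\mu_{j+1}-\mu_j)\Big\rangle .
\]
The inner sum equals $\alpha_t\mu_{t+1}-\alpha_0\mu_1-\sum_{j=1}^t(\alpha_j-\alpha_{j-1})\mu_j$. By Young's inequality and $\|\mu_{t+1}\|^2\le2U_t$, the $t$-th inner product is at most
\[
2\alpha_tU_t+\alpha_0U_0+\frac12\sum_{j=1}^t(\alpha_j-\alpha_{j-1})U_j .
\]
Since $T\alpha_0\le\omega_0$ and $(T-j)(\alpha_j-\alpha_{j-1})\le2\alpha_j$, these bounds sum to at most $3Y+\omega_0U_0$. Therefore
\begin{equation}\label{eq:X}
X\le C(\omega_0+Y)+\theta_T^2/64 .
\end{equation}

\emph{Step 2: averaging the damping.} Multiply \eqref{eq:transfer} by $n\alpha_t$ and sum by parts over $0\le t<T$:
\[
\frac\tau2Y\le n\alpha_0B_0+\sum_{t=1}^{T-1}n(\alpha_t-\alpha_{t-1})B_t-\frac n{n+1}B_T+CX .
\]
Since $B_t\le CU_t$, the first two terms are at most $C(\omega_0+Y)$. Averaging \eqref{eq:end} with the weights that define $Z$ gives
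\begin{equation}\label{eq:avg}
B_T\ge2\Gamma_T(\rho)-C(X+Y),\qquad \cE_T\le\Gamma_T(\rho)+C(X+Y).
\end{equation}
It follows that
\begin{equation}\label{eq:Y}
\tfrac\tau2Y+\Gamma_T(\rho)\le C(\omega_0+X+Y).
\end{equation}

\emph{Step 3: closing the induction.} Let $C_1\ge1$ bound the constants in \eqref{eq:X} and \eqref{eq:Y}. It does not depend on $n$, $M$, or $T$. Choose
\[
n=\big\lceil8(C_1^2+|A|)/\eta\big\rceil,\qquad M=\max\big\{\|c\|_\infty,\ \|\mu_0\|,\ \sqrt{48C_1}\big\}.
\]
Then $\tau\le C$, $M\le C$, and the base case $\|\mu_0\|\le\theta_0$ holds. Since $\tau\ge8C_1^2$, \eqref{eq:Y} gives $Y\le(\omega_0+X)/(2C_1)$. Then \eqref{eq:X} gives $X\le3C_1\omega_0+\theta_T^2/32$. As $\omega_0\le2\theta_T^2/M^2$,
\[
\|\mu_T\|^2\le2Z\le4X\le\tfrac12\theta_T^2+\tfrac18\theta_T^2\le\theta_T^2 .
\]
This completes the induction. We have also shown that $\omega_0+X+Y\le C\theta_T^2$. By \eqref{eq:avg} and \eqref{eq:Y},
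\[
\cE_T\le C\theta_T^2=\frac{CM^2\tau}{\tau+\eta T}\le\frac C{1+\eta T}.
\]
For $T=0$, we have $\cE_0\le CU_0\le C$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

The first claim follows from the bound on $\Gap(\pi_t)$. Since $v_t\ge\xi(\pi_t)$, we have $\|[\xi_t-v_t]_+\|\le\|\xi_t-\xi^\star\|+\|\xi^\star-\xi(\pi_t)\|$, and \eqref{eq:gap} gives the second claim. By \eqref{eq:identity} with $\lambda=0$,
\[
V_h^\star-V_r^{\pi_t}(\rho)+h(\xi_t)=G_t+\ip{\lambda^\star}{p_t}.
\]
Also $\xi_t-v_t\le-p_t$. Lemma~\ref{lem:tail} gives $\sum_tG_t\le C/\eta$ and $\|\sum_{t<T}p_t\|=\|\mu_0-\mu_T\|/\eta\le C/\eta$. The two averaged bounds follow. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

Here $C'$ denotes constants that depend only on the instance and the initial point. The optimal occupancy measures form the polytope
\[
\cQ^\star=\big\{q^\pi:\ V_r^\pi(\rho)\ge V_h^\star+h(\xi^\star),\ v^\pi\ge\xi^\star\big\}.
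\]
For any policy $\pi$, we have $\xi^\star-v^\pi\le\xi^\star-\xi(\pi)$. By convexity of $h$,
\[
V_h^\star+h(\xi^\star)-V_r^\pi(\rho)=\Gap(\pi)+h(\xi^\star)-h(\xi(\pi))\le\Gap(\pi)+\|\lambda^\star\|\,\|\xi(\pi)-\xi^\star\| .
\]
By \eqref{eq:gap} and the boundedness of $\Gap$ on $\Pi$, the inequalities that define $\cQ^\star$ are violated by at most $C'\sqrt{\Gap(\pi)}$. Lemma~\ref{lem:hoffman} therefore provides $\pi^\star\in\Pi^\star$ with
\begin{equation}\label{eq:eb}
\|q^\pi-q^{\pi^\star}\|_1^2\le C'\Gap(\pi).
\end{equation}

Write $d=d_\rho^\pi$ and $d^\star=d_\rho^{\pi^\star}$. By Assumption~\ref{as:support} and the compactness of $\cQ^\star$, there is $d_{\min}>0$, independent of $\pi^\star$, such that $d^\star\ge d_{\min}$ on its support. Since $d^\star(s)\|\pi^s-\pi^{\star s}\|_1\le2\|q^\pi(s,\cdot)-q^{\pi^\star}(s,\cdot)\|_1$,
\begin{equation}\label{eq:poldist}
\sum_sd^\star(s)\|\pi^s-\pi^{\star s}\|^2\le\frac4{d_{\min}}\|q^\pi-q^{\pi^\star}\|_1^2\le C'\Gap(\pi).
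\end{equation}

We also need to bound $\Gamma^\pi(d^\star)$. Let $k_s$ be the first time at which $\pi$, started from $\rho$, visits $s$. Then $d(s)\le\E\gamma^{k_s}$. Since $\Gamma^\pi=V_c^\pi$ with $c\ge0$, the strong Markov property gives $\Gamma^\pi(\rho)\ge\E[\gamma^{k_s}]\,\Gamma^\pi(s)\ge d(s)\Gamma^\pi(s)$. On the support of $d^\star$ we have $d^\star\le2d+(d^\star-d)^2/d^\star$. Hence, by \eqref{eq:gap} and \eqref{eq:eb},
\[
\Gamma^\pi(d^\star)\le2|S|\,\Gamma^\pi(\rho)+\frac{H\|c\|_\infty}{d_{\min}}\|q^\pi-q^{\pi^\star}\|_1^2\le C'\Gap(\pi).
\]

Now take $\pi=\pi_j$ and use the corresponding $\pi^\star$ in Lemma~\ref{lem:tail}. Since $\cE_j\le CU_j$, we get $\Omega_j\le C'U_j$. The tails $\Sigma_j=\sum_{t\ge j}U_t$ thus satisfy $\eta\Sigma_j\le C'(\Sigma_j-\Sigma_{j+1})$ for every $j$. Consequently $U_t\le\Sigma_t\le(C/\eta)e^{-\eta t/C'}$. By \eqref{eq:poldist} and Lemma~\ref{lem:end}, the left side in the theorem is at most $C'U_t$. \qed

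\subsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

Here $C'$ may also depend on $\eta$, and $\mathcal N$ denotes a normal cone. Since $\rho_{\min}>0$, the map $\pi\mapsto q^\pi$ is a bi-Lipschitz bijection from $\Pi$ to $\cQ$. In the variables $(q,\xi,\lambda)$, the Lagrangian is concave-convex on a product of polytopes. So $\cZ^\star$ is nonempty and compact, and by strong convexity its points share one relaxation $\xi^\circ$.

For $\bz^\circ=(\pi^\circ,\xi^\circ,\lambda^\circ)\in\cZ^\star$, define
\[
\|\bz\|_\circ^2=H\sum_sd_\rho^{\pi^\circ}(s)\|\pi^s\|^2+\|\xi\|^2+\|\lambda\|^2 .
\]
This lies between $\rho_{\min}\|\bz\|^2$ and $H\|\bz\|^2$. Because $\cZ$ is a product over the weighted blocks, $\mathcal P_\cZ$ is also the projection in this norm. By \eqref{eq:pdl}, for $\bz\in\cZ$,
\begin{equation}\label{eq:minty}
\ip{F(\bz)}{\bz-\bz^\circ}_\circ=\cL(\pi^\circ,\xi^\circ;\lambda)-\cL(\pi,\xi;\lambda^\circ)+D_h(\xi^\circ,\xi)\ge\tfrac\sigma2\|\xi-\xi^\circ\|^2 .
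\end{equation}

\emph{Descent.} Let $t\ge2$, so that all iterates below lie in $\cZ$. The optimality conditions of the two projections in \eqref{eq:opt}, together with \eqref{eq:minty}, give
\begin{align*}
\|\hat\bz_{t+1}-\bz^\circ\|_\circ^2\le\ &\|\hat\bz_t-\bz^\circ\|_\circ^2-\|\hat\bz_{t+1}-\bz_t\|_\circ^2-\|\bz_t-\hat\bz_t\|_\circ^2\\
&+2\eta\ip{F(\bz_t)-F(\bz_{t-1})}{\bz_t-\hat\bz_{t+1}}_\circ .
\end{align*}
By nonexpansiveness and the stepsize condition, the last term is at most
\[
2\eta^2\|F(\bz_t)-F(\bz_{t-1})\|_\circ^2\le\tfrac14\|\bz_t-\hat\bz_t\|_\circ^2+\tfrac14\|\hat\bz_t-\bz_{t-1}\|_\circ^2 .
\]
Let $\Theta_t=\min_{\bz^\circ\in\cZ^\star}\{\|\hat\bz_t-\bz^\circ\|_\circ^2+\frac14\|\hat\bz_t-\bz_{t-1}\|_\circ^2\}$, where the norm varies with $\bz^\circ$. Then
\begin{equation}\label{eq:descent}
\Theta_{t+1}\le\Theta_t-\tfrac34\rho_{\min}\,\varsigma_t,\qquad \varsigma_t:=\|\hat\bz_{t+1}-\bz_t\|^2+\|\bz_t-\hat\bz_t\|^2 .
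\end{equation}

\emph{Error bound.} We claim that $e\in F(\bz)+\mathcal N_\cZ(\bz)$ implies $\delta:=\dist(\bz,\cZ^\star)\le C'\|e\|$. First, \eqref{eq:minty} at the nearest saddle point gives $\frac\sigma2\|\xi-\xi^\circ\|^2\le H\|e\|\delta$. Next, consider
\[
\mathcal T(q,\xi,\lambda)=\big(-H(r+\lambda^\top g),\ \nabla h(\xi^\circ)+\xi-\xi^\circ+\lambda,\ H\ip qg-\xi\big)+\mathcal N_{\cQ\times\Xi\times\Lambda}(q,\xi,\lambda).
\]
This is the saddle operator for a strongly convex quadratic cost, so its zeros share one relaxation. It agrees with the saddle operator of $\cL$ when $\xi=\xi^\circ$. Its zeros are therefore exactly the points of $\cZ^\star$, written in the variables $(q,\xi,\lambda)$.

The policy block of the inclusion says that $\pi$ is greedy for $Q_\lambda^\pi+e_\pi$, where $e_\pi$ is the policy block of $e$. Put $\tilde e(s,a)=e_\pi(s,a)-\ip{e_\pi(s,\cdot)}{\pi^s}$. The action-value function of $\pi$ for the reward $r+\lambda^\top g+\tilde e$ is $Q_\lambda^\pi+\tilde e$, so $\pi$ is optimal for this reward. In other words, $H(r+\lambda^\top g+\tilde e)\in\mathcal N_\cQ(q^\pi)$. Hence $\dist(0,\mathcal T(q^\pi,\xi,\lambda))\le C'(\|e\|+\|\xi-\xi^\circ\|)$. The graph of $\mathcal T$ is a finite union of polyhedra and its domain is bounded. Lemma~\ref{lem:robinson} gives $\delta\le C'(\|e\|+\sqrt{\|e\|\delta})$, which proves the claim.

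Apply the claim at $\hat\bz_{t+1}$ with $e=F(\hat\bz_{t+1})-F(\bz_t)+(\hat\bz_t-\hat\bz_{t+1})/\eta$. This gives $\Theta_{t+1}\le C'\varsigma_t$. By \eqref{eq:descent}, $\Theta_t$ decays geometrically, and $\rho_{\min}\dist(\hat\bz_t,\cZ^\star)^2\le\Theta_t$. \qed

\section{Proofs in Section~\ref{sec:examples}}\label{app:examples}

We prove the three parts of Proposition~\ref{prop:sharp} with $A=\{0,1\}$. As long as the result stays in $[0,1]$, the policy step adds $\frac\eta2(Q_t(s,1)-Q_t(s,0))$ to $\pi_t(1\,|\,s)$.

\paragraph{(i)} Let $g=0$, $r(0)=0$, and $r(1)=1/(2\eta T)$. Start from the uniform policy. Then $\xi_t=\lambda_t=0$ for all $t$, and $\pi_T(1)=3/4$. The optimal policy has $\pi^\star(1)=1$, so $\Gap(\pi_T)=1/(8\eta T)$. The distance from $\pi_T$ to $\pi^\star$ is a positive constant that does not depend on $T$.

\paragraph{(ii)} Let $r(0)=g(0)=0$, $g(1)=-1$, and $r(1)=r_1:=\min\{1,\sigma\}/2$. The unique saddle point is $(\pi(1),\xi,\lambda)=(r_1/\sigma,-r_1/\sigma,r_1)$. Near it, the update is affine with linear part $\mathrm{Id}+\eta\mathsf J$, where
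\[
\mathsf J=\begin{pmatrix}0&0&-1/2\\0&-\sigma&-1\\1&1&0\end{pmatrix},\qquad \det(\kappa\,\mathrm{Id}-\mathsf J)=\kappa^3+\sigma\kappa^2+\tfrac32\kappa+\tfrac\sigma2 .
\]
The eigenvalues satisfy $\sum_i\kappa_i=-\sigma$, $\sum_i1/\kappa_i=-3/\sigma$, and $\sum_i|\kappa_i|^2\ge|\sum_{i<j}\kappa_i\kappa_j|=3/2$. Stability requires $|1+\eta\kappa_i|\le1$, that is, $\eta|\kappa_i|^2\le-2\operatorname{Re}\kappa_i$, for each $i$. Summing over $i$ gives $\eta\le4\sigma/3$. Dividing by $|\kappa_i|^2$ before summing gives $\eta\le2/\sigma$. So stability forces $\eta\chi\le10/3<4$.

\paragraph{(iii)} Let $\gamma=1/2$ and $S=\{s_0,s_1,s_2\}$, and start at $s_0$. Action $1$ at $s_0$ leads to $s_1$, and all other transitions lead to $s_2$. Let $g(s_1,1)=1$ and $g=0$ elsewhere. Let $r=1-g$ and $h(\xi)=\xi^2-\xi$.

With $\phi=\pi(1\,|\,s_0)$ and $\psi=\pi(1\,|\,s_1)$, we have $v^\pi=\phi\psi/2\le1/2$ and $\xi(\pi)=v^\pi$. Hence $\Gap(\pi)=(v^\pi)^2$, $\xi^\star=0$, and $\lambda^\star=1$. Put $\mu_t=\lambda_t-1$ and $e_t=-\mu_t-\xi_t$. As long as no clipping occurs,
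\begin{gather*}
\phi_{t+1}=\phi_t+\tfrac\eta4\mu_t\psi_t,\qquad \psi_{t+1}=\psi_t+\tfrac\eta2\mu_t,\\
e_{t+1}=(1-\eta)e_t+\eta v_t,\qquad \xi_{t+1}=(1-\eta)\xi_t+\eta e_t .
\end{gather*}
Start from $\psi_0=1/2$, $\phi_0\in(0,1/5)$, and $e_0=\xi_0=v_0$. We claim that for all $t$,
\[
0<\phi_t\le\tfrac15,\qquad 0<\psi_t\le\tfrac12,\qquad v_t\le e_t\le2v_t,\qquad v_t\le\xi_t\le4v_t .
\]
Indeed, these bounds give $-\mu_t\in[\phi_t\psi_t,3\phi_t\psi_t]$. Hence $\phi_{t+1}/\phi_t\in[1-3\eta/16,1]$ and $\psi_{t+1}/\psi_t\in[1-3\eta/10,1]$, so $(1-\eta/2)v_t\le v_{t+1}\le v_t$. The bounds at time $t+1$ follow, and no clipping occurs.

Since $\phi_{t+1}-\phi_t=\frac12\psi_t(\psi_{t+1}-\psi_t)$, the sequence $\phi_t-\psi_t^2/4$ is nonincreasing and the sequence $\phi_t-\psi_t^2/2$ is nondecreasing. Consider the set of $\phi_0$ for which the first sequence is ever negative, and the set for which the second is ever positive. These sets are open and disjoint, and they contain $(0,1/16)$ and $(1/8,1/5)$, respectively. Since $(0,1/5)$ is connected, some $\phi_0$ lies in neither.

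For this $\phi_0$, we have $\psi_t^2/4\le\phi_t\le\psi_t^2/2$ for all $t$, and therefore $\frac\eta8\psi_t^3\le\psi_t-\psi_{t+1}\le\frac{3\eta}4\psi_t^3$. The increments of $\psi_t^{-2}$ are thus bounded above and below by positive constants. It follows that $\psi_t=\Theta(t^{-1/2})$ and $\Gap(\pi_t)=\Theta(\psi_t^6)=\Theta(t^{-3})$. \qed

\section{Some Useful Lemmas}

\begin{lemma}[{\citealp[Section~2.1]{nesterov}}]\label{lem:bregman}
Under Assumption~\ref{as:h}, for all $\xi,\xi'\in\R^m$,
\[
\max\Big\{\frac\sigma2\|\xi-\xi'\|^2,\ \frac1{2L_h}\|\nabla h(\xi)-\nabla h(\xi')\|^2\Big\}\le D_h(\xi,\xi')\le\frac{L_h}2\|\xi-\xi'\|^2 .
\]
\end{lemma}

\begin{lemma}[\citealp{hoffman}]\label{lem:hoffman}
If $\mathcal X=\{x:\mathsf Ax\le\mathsf b\}$ is nonempty, then there is $\kappa<\infty$ such that $\dist(x,\mathcal X)\le\kappa\|[\mathsf Ax-\mathsf b]_+\|$ for all $x$.
\end{lemma}

\begin{lemma}[\citealp{robinson}]\label{lem:robinson}
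Let $\mathcal T$ be a set-valued map between Euclidean spaces whose graph is a finite union of polyhedra, with $\mathcal T^{-1}(0)\ne\emptyset$. Then there are $\kappa,\varepsilon>0$ such that $\dist(x,\mathcal T^{-1}(0))\le\kappa\dist(0,\mathcal T(x))$ whenever $\dist(0,\mathcal T(x))\le\varepsilon$. If the domain of $\mathcal T$ is bounded, the inequality therefore holds on the whole domain with a larger $\kappa$.
\end{lemma}

\end{document}
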